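# Approximation via Transitive Polymorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic condition that makes a constraint satisfaction problem tractable can always be witnessed by a cyclic operation. Approximability, in the formulation of Brown-Cohen and Raghavendra, is governed by approximate polymorphisms that are only required to have low influences. We ask whether these too can be taken to be cyclic, or at least to have a transitive symmetry.

In general they cannot. For Max-Cut, transitive operations achieve a ratio of at most $3/4$, and randomized ones beat a random cut exactly when their inputs cut more than $2/3$ of the edges. For doubly transitive operations the optimal ratio is exactly $0.7116\ldots$.

For every CSP with a cyclic term, however, symmetry costs nothing as the inputs approach satisfiability. In that limit the optimal guarantee is attained by operations that are cyclic and even triply transitive. In particular, a CSP has bounded width if and only if it has robust polymorphisms of this kind.

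## 1 Introduction

A recurring phenomenon in the theory of constraint satisfaction is that an operation which is non-trivial in a weak sense can be traded for one that is highly symmetric. This work determines how much of the phenomenon survives when solutions are only approximate. We first recall the two theories involved.

**Satisfiability.** A CSP $\Lambda$ is a finite set of nonempty predicates over $[q]$. A *polymorphism* is an operation $p:[q]^k\to[q]$ that, applied coordinatewise to $k$ solutions of any instance, returns a solution. It is a *cyclic term* if $k\ge 2$ and it is invariant under the cyclic shift of its arguments.

The cyclic term theorem of Barto and Kozik [BK12] says that the algebraic condition for tractability is equivalent to having a cyclic term. Such CSPs are in P [Bul17, Zhu20], and all others are NP-complete. Exact optimization behaves similarly: a cyclic fractional polymorphism of a finite-valued language can be traded for fully symmetric ones of every arity [KTZ15].

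**Approximating CSPs.** An instance of Max-$\Lambda$ is a weighted set of constraints of total weight one. The value of an assignment is the weight that it satisfies.

**Definition 1.1** [BR15]. A distribution $\mathcal P$ over operations $[q]^R\to[q]$ is a *$(c,s)$-approximate polymorphism* of Max-$\Lambda$ if the following holds. For every instance and every $R$ assignments of average value at least $c$, applying $p\sim\mathcal P$ coordinatewise gives expected value at least $s$.

To exclude dictators, Brown-Cohen and Raghavendra call $\mathcal P$ *$(\tau,d)$-quasirandom* if, under every distribution on $[q]$, the largest degree-$d$ influence of $p\sim\mathcal P$ has expectation at most $\tau$. Let $s_\Lambda(c)$ be the supremum of those $s$ that can be achieved for all $\tau$ and $d$. They show that this function describes approximability under the unique games conjecture.

For Max-Cut, a random halfspace $\mathrm{sign}\langle\zeta,x\rangle$ with Gaussian $\zeta$ gives $s_\Lambda(c)\ge 0.878c$ [GW95]. It is quasirandom because a coordinate can be pivotal only when $|\langle\zeta,x\rangle|\le2\max_i|\zeta_i|$, which for each $x$ has probability $o(1)$.

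**Symmetry in place of quasirandomness.** The same paper calls a distribution *transitive symmetric* if each operation in its support is invariant under a transitive group of permutations of its arguments. It observes that, at large arity, this implies quasirandomness. A cyclic term theorem for approximation would be the converse: *can quasirandom approximate polymorphisms always be replaced by transitive symmetric ones?*

**Definition 1.2.** Let $s_t(c)$ be the supremum of those $s$ such that, for infinitely many $R$, Max-$\Lambda$ has a $(c,s)$-approximate polymorphism of arity $R$ whose operations are each invariant under a $t$-transitive group. Put $\alpha_t=\inf_{0<c\le1}s_t(c)/c$. Define $\tilde s_t(c)$ in the same way for *randomized* operations, which output a distribution that is sampled independently for each variable.

Thus $s_\Lambda\ge s_1\ge s_2\ge\cdots$. As in [BR15], the group may depend on the operation. A single cyclic shift common to all operations would already be useless for Max-Cut: an alternating word and its shift differ almost everywhere, yet receive the same output.

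### 1.1 Our Results

Max-Cut shows that the answer is negative. Define

$$\psi(c)=\frac12+\frac1\pi\arcsin\big((2c-1)^3\big),\qquad \alpha^*=\min_{1/2\le c\le1}\frac{\psi(c)}{c}=0.7116\ldots$$

The minimum is attained at $c^*\approx0.80$. Let $\psi^*(c)$ equal $\alpha^*c$ for $c\le c^*$ and $\psi(c)$ for $c\ge c^*$.

**Theorem 1.3** (Ratio). *For Max-Cut, $\alpha^*\le\alpha_1\le 3/4$. Moreover $s_2=\psi^*$, and hence $\alpha_2=\alpha^*$.*

We do not determine $\alpha_1$ within this interval. The point at which symmetric operations become useful at all can be found exactly, for every degree of transitivity.

**Theorem 1.4** (Threshold). *For Max-Cut and $c<1$, we have $\tilde s_t(c)>1/2$ if and only if $c>c_t$, where*

$$c_1=c_2=\frac23,\qquad c_3=\max_{0\le\rho\le1}\frac{1+\rho}{2(1+\rho^5)}=0.7423\ldots,\qquad c_t=1\quad(t\ge4).$$

Our last theorem recovers the cyclic term theorem for nearly satisfiable inputs. Write $s(1^-)=\lim_{c\uparrow1}s(c)$.

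**Theorem 1.5** (Nearly satisfiable inputs). *If $\Lambda$ has a cyclic term, then*

$$s_3(1^-)=s_2(1^-)=s_1(1^-)=s_\Lambda(1^-).$$

*The operations can be chosen so that each is also cyclic after its arguments are reordered. The hypothesis cannot be dropped: for Not-All-Equal on three bits, $s_1(1^-)\le7/9<0.878\le s_\Lambda(1^-)$.*

Theorem 1.4 shows that triple transitivity is the most one can ask for here, since Max-Cut has a cyclic term and $s_\Lambda(1^-)=1$. The proof gives no rate of convergence.

**Corollary 1.6.** *$\Lambda$ has bounded width if and only if $s_1(1^-)=1$, and if and only if $s_3(1^-)=1$.*

Finally, the loss in Theorem 1.3 is caused by insisting on a single orbit. A bounded number of orbits always suffices.

**Proposition 1.7.** *For all $\Lambda$, $c$ and $\delta>0$ there is $D$ such that, for all large $R$, Max-$\Lambda$ has a $(c,\,s_\Lambda(c-\delta)-\delta)$-approximate polymorphism of arity $R$ with the following property. Each operation is symmetric within the blocks of some partition of its arguments into $D$ blocks of size at least $R/2D$.*

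None of these results uses a complexity assumption.

### 1.2 Related Work

Approximate polymorphisms were introduced in [BR15], building on Raghavendra's work [Rag08]. Barto et al. [BBK+24] develop a related general theory of reductions. Fully symmetric fractional operations are tied to linear programming [KTZ15, DKM18], and block-symmetric operations to its affine strengthening [BGWZ20]. We know of no earlier study of what transitive symmetry costs in approximation.

Barto and Kozik [BK16] proved that bounded-width CSPs are robustly solvable. Corollary 1.6 uses their theorem and adds symmetry to its conclusion. For promise CSPs, robust algorithms have been derived from particular exact polymorphisms [BGS23, BCG+26].

We borrow several techniques:

- Merging variables of an SDP solution is due to Raghavendra and Steurer [RS09]. Proposition 1.7 is essentially their variable folding, stated for polymorphisms.
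- Lemma 4.1 is a qualitative form of the correlation decay theorem of [BR15, BR16]. We give a short proof of it, which keeps their idea that a $q$-valued variable cannot be nearly Gaussian.
- Tensor powers of vectors are a standard tool in rounding, and truncated projections come from [CW04].
- The passage from the slice to Gaussian space follows [FKMW18, FM19].
- Lemma 5.3 decomposes a polynomial into nearly Gaussian pieces, in the manner of De and Servedio [DS14]. Noise stability under a symmetry constraint has been studied for even sets [Hei15].

### 1.3 Technical Overview

Restrict an operation to words with equally many $+1$'s and $-1$'s. The only linear statistic invariant under a transitive group is constant there, so the operation has no degree-one part. Cutting edges requires odd degrees. A correlation $\rho$ between inputs is therefore felt only as $\rho^3$, which explains the upper bounds.

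Conversely, tensors of sufficiently high degree can be averaged over a random conjugate of a small transitive group with almost no change to their inner products. Hyperplane rounding of third tensor powers then gives $\alpha^*$.

For a general CSP, tensor powers destroy the constraints. Instead we first iterate the exact cyclic term on the inputs. This nearly preserves almost satisfied constraints, and by correlation decay it moves almost all the variance to high degrees. The resulting SDP solution can then be averaged over the group.

## 2 Background

We view $R$ assignments as the rows of a matrix, so each variable has a *column* $x\in[q]^R$. Its empirical distribution is denoted $\nu_x$. Inner products of columns, and of tensors indexed by $[R]^d$, are averages rather than sums. Constraints may repeat variables.

A solution to the Basic SDP consists of a unit vector $\mathbf I$, vectors $b_{v,a}$, and a distribution $\mu_C$ on assignments to the variables of each constraint $C$. For all variables $v,v'$ of $C$ they must satisfy

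$$\langle b_{v,a},b_{v',a'}\rangle=\Pr_{\mu_C}[v=a,\ v'=a'],\qquad\langle b_{v,a},\mathbf I\rangle=\Pr_{\mu_C}[v=a].\tag{2.1}$$

Its value is the weighted average probability that $\mu_C$ satisfies $C$. Let $\mathrm{gap}(c)$ be the infimum of the optimum over instances of SDP value at least $c$. We use two known results.

**Theorem 2.1** ([Rag08], [BR15, Theorem 1.12]). *For $c'<c$ we have $\mathrm{gap}(c)\ge s_\Lambda(c')$.*

**Theorem 2.2** [RS09]. *Suppose vectors and local distributions of value $c$ satisfy every equation in (2.1) up to an additive $\delta$. Then the SDP value is at least $c-O(\sqrt\delta)$, where the constant depends only on $q$ and the arity of the constraints.*

For $F:[q]^K\to\mathbb R$ and a distribution $\nu$ on $[q]$, we write $F=\sum_SF_S^\nu$ for the Efron–Stein decomposition under $\nu^K$. Explicitly,

$$F_S^\nu(y)=\sum_{b\in[q]^S}\mathbb E_{z\sim\nu^{[K]\setminus S}}[F(b,z)]\prod_{l\in S}\big(\mathbf 1[y_l=b_l]-\nu(b_l)\big).\tag{2.2}$$

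We use two families of groups:

- $G_2=\mathrm{AGL}(1,R)$, for $R$ prime;
- $G_3=\mathrm{PGL}(2,R-1)$ acting on the projective line, for $R-1$ prime.

The group $G_t$ is sharply $t$-transitive on $R$ points and contains an $R$-cycle. An operation invariant under a conjugate of $G_t$ is thus cyclic after reordering its arguments.

## 3 Folding Along a Random Group

### 3.1 Invariant Embeddings

Let $G$ be a group of permutations of $[R]$. For $T:[R]^d\to\mathbb R$ define

$$\Phi_d(T)=\Big(R^{-d/2}\sum_{\mathbf i\in O}T(\mathbf i)\Big)_O,$$

where $O$ ranges over the orbits of $G$ on $d$-tuples of distinct points. This map is linear and $G$-invariant. Its target carries the usual Euclidean inner product.

For intuition, let $G$ be generated by a random $R$-cycle and let $u,v$ have mean zero. Then $\langle\Phi_d(u^{\otimes d}),\Phi_d(v^{\otimes d})\rangle$ is roughly $\sum_{g\in G}\langle u,gv\rangle^d$. Each of the terms with $g\neq1$ has size about $R^{-d/2}$, so for $d\ge3$ only the identity matters. The larger groups $G_t$ require cancellation among the terms.

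**Lemma 3.1** (Folding). *Fix $q$, $t\in\{2,3\}$, $d\ge2t-1$ and $\delta>0$. Let $x,y\in[q]^R$. Let $u_1,\dots,u_d$ be coordinatewise functions of $x$, and $v_1,\dots,v_d$ coordinatewise functions of $y$, all with mean zero and entries in $[-2,2]$. If $G$ is a uniformly random conjugate of $G_t$, then*

$$\Pr\Big[\Big|\big\langle\Phi_d(\textstyle\bigotimes_lu_l),\Phi_d(\bigotimes_lv_l)\big\rangle-\prod_l\langle u_l,v_l\rangle\Big|>\delta\Big]\longrightarrow0$$

*as $R\to\infty$, uniformly in all these choices.*

The proof is in Section 7.1.

### 3.2 From Embeddings to Polymorphisms

**Lemma 3.2.** *For every $\Lambda$ and $\delta>0$ there is $\delta'>0$ with the following property. Suppose we are given a unit vector $\mathbf I$, a random group $G\le S_R$, and random vectors $b_{x,a}$ that depend on the column $x$ only through its $G$-orbit. Suppose we are also given a distribution $\mu_{\mathbf x}$ on $[q]^\ell$ for each $\ell$-tuple $\mathbf x$ of columns, where $\ell$ ranges over the arities in $\Lambda$. Assume:*

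1. *For each $\mathbf x$, with probability at least $1-\delta'$, its vectors and $\mu_{\mathbf x}$ satisfy (2.1) up to $\delta'$.*
2. *Whenever $R$ assignments to an instance have average value at least $c$, the distributions $\mu_{\mathbf x}$ of its constraints have value at least $c'$.*

*Then there is a $(c,\,\mathrm{gap}(c'-\delta)-\delta)$-approximate polymorphism each of whose operations is invariant under one of the groups $G$.*

*Proof.* Fix an instance and $R$ assignments of average value at least $c$. Choose $G$ and the vectors so that the constraints failing (1) have weight at most $\delta'$. Delete those constraints, renormalize, and merge variables whose columns lie in the same orbit.

Two merged positions of a surviving constraint have the same vectors. They therefore agree under $\mu_{\mathbf x}$ with probability at least $1-2q\delta'$. Changing $\mu_{\mathbf x}$ by $O(\delta')$ makes it a distribution on the merged variables.

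By Theorem 2.2, the merged instance has SDP value at least $c'-\delta$ once $\delta'$ is small. Its optimal assignment is a function on orbits, and so extends to a $G$-invariant operation. On the original inputs this operation has value at least $\mathrm{gap}(c'-\delta)-\delta$.

There are finitely many operations of arity $R$. Instances equipped with $R$ assignments of average value at least $c$ are closed under weighted disjoint unions. The minimax theorem therefore gives one distribution over operations that works for all of them. ∎

*Proof of Proposition 1.7.* Give each row $i$ an independent uniform label $(j_i,\varepsilon_i)\in[D/2]\times\{\pm1\}$, with $D$ even. Let $G$ be the group preserving the labels, and let $A$ be the usual random sketch

$$(Au)_j=R^{-1/2}\sum_{i:\,j_i=j}\varepsilon_iu_i.$$

For $u,v\in[-1,1]^R$, the inner product $\langle Au,Av\rangle$ has mean $\langle u,v\rangle$ and variance at most $4/D$.

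Put $b_{x,a}=\nu_x(a)\oplus A(\mathbf 1[x=a]-\nu_x(a))$ and $\mathbf I=1\oplus0$. Let $\mu_{\mathbf x}$ be the empirical distribution of the rows of $\mathbf x$. All blocks have size at least $R/2D$ with probability $1-o(1)$, and we condition on this event. For large $D$, Chebyshev's inequality verifies the hypotheses of Lemma 3.2 with $c'=c$. Apply that lemma with $\delta/2$, and then Theorem 2.1. ∎

## 4 Nearly Satisfiable Instances

Let $\gamma:[q]^k\to[q]$ be a cyclic term of $\Lambda$. Let $P_r$ be its composition along a complete $k$-ary tree of height $r$. Then $P_r$ is a polymorphism of arity $k^r$ with a transitive symmetry. Write $F_{r,a}=\mathbf 1[P_r=a]$.

**Lemma 4.1** (Correlation decay). *For every distribution $\nu$, every $a\in[q]$ and every $D$,*

$$\sum_{1\le|S|\le D}\|(F_{r,a})_S^\nu\|^2\longrightarrow0\qquad\text{as } r\to\infty.$$

The proof is in Section 7.2. The convergence need not be uniform in $\nu$: an iterated OR has substantial linear weight when ones have probability $k^{-r}$. We get around this by choosing the height at random.

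*Proof of the equalities in Theorem 1.5.* Fix $\delta>0$ and take $\delta'$ from Lemma 3.2. Let

$$w_r(\nu)=\sum_a\sum_{1\le|S|\le4}\|(F_{r,a})^\nu_S\|^2.$$

These are continuous functions from the simplex to $[0,1]$, and they tend to zero pointwise. By dominated convergence they tend to zero weakly in the space of continuous functions. Mazur's lemma gives a finitely supported probability vector $(\theta_r)$ with

$$\sum_r\theta_rw_r(\nu)\le\delta'/2\qquad\text{for all }\nu.\tag{4.1}$$

Let $K$ be the largest arity $k^r$ with $\theta_r>0$.

*Local distributions.* To sample $\mu_{\mathbf x}$, choose $r\sim\theta$, choose $k^r$ rows independently and uniformly, and apply $P_r$ to them. If a fraction $\epsilon$ of the rows violate a constraint, the output violates it with probability at most $K\epsilon$. So condition (2) of Lemma 3.2 holds with $c=1-\delta/K$ and $c'=1-\delta$.

*Vectors.* For a column $x$ define the tensor

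$$T_{r,a,S}(x):\ (i_l)_{l\in S}\longmapsto(F_{r,a})_S^{\nu_x}\big((x_{i_l})_{l\in S}\big).$$

For $S=\emptyset$ this is a scalar. Components indexed by different sets $S$ are orthogonal, even for different columns. Hence, for two columns $x,y$ of $\mathbf x$,

$$\Pr_{\mu_{\mathbf x}}[\text{their outputs are }a,a']=\sum_r\theta_r\sum_S\langle T_{r,a,S}(x),T_{r,a',S}(y)\rangle.\tag{4.2}$$

By Cauchy–Schwarz and (4.1), the terms with $1\le|S|\le4$ contribute at most $\delta'/2$ in absolute value.

Take $G$ to be a random conjugate of $G_3$ and put

$$b_{x,a}=\bigoplus_r\sqrt{\theta_r}\Big(T_{r,a,\emptyset}(x)\oplus\bigoplus_{|S|\ge5}\Phi_{|S|}\big(T_{r,a,S}(x)\big)\Big),\qquad\mathbf I=\bigoplus_r\sqrt{\theta_r}\,(1\oplus0).$$

These vectors are $G$-invariant, and $\langle b_{x,a},\mathbf I\rangle$ is exactly the required marginal. By (2.2), each $T_{r,a,S}(x)$ is a bounded linear combination of at most $q^K$ product tensors of the kind in Lemma 3.1. The number of triples $(r,a,S)$ does not depend on $R$. So with probability $1-o(1)$, the inner product $\langle b_{x,a},b_{y,a'}\rangle$ is within $\delta'$ of (4.2). This is condition (1).

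Lemma 3.2 now gives $s_3(1^-)\ge\mathrm{gap}(1-2\delta)-\delta$. Letting $\delta\to0$ and using Theorem 2.1,

$$s_3(1^-)\ge\mathrm{gap}(1^-)\ge s_\Lambda(1^-)\ge s_1(1^-)\ge s_2(1^-)\ge s_3(1^-).\qquad∎$$

*Proof of Corollary 1.6.* A bounded-width CSP has a cyclic term [LZ07, BK12]. It also has $\mathrm{gap}(1^-)=1$, by [BK16]; see [Bra22, Theorem 3.16.10] for the statement with the Basic SDP. Hence $s_3(1^-)=1$.

Conversely, if $s_1(1^-)=1$, then $\mathrm{gap}(1)=1$ by Theorem 2.1. So the Basic SDP decides satisfiability, and this forces bounded width [TZ18]. ∎

## 5 Max-Cut

In this section columns lie in $\{\pm1\}^R$. An edge with columns $x,y$ has input value $e=(1-\langle x,y\rangle)/2$. For $t\le3$, let $d$ be the least odd integer greater than $t$. Then

$$c_t=\max_{0\le\rho\le1}\frac{1+\rho}{2(1+\rho^d)}.\tag{5.1}$$

For $d=3$ the maximum is $2/3$, attained at $\rho=1/2$.

### 5.1 Constructions

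It suffices to treat $(t,d)=(2,3)$ and $(3,5)$. Let $G$ be a random conjugate of $G_t$. For a column $x$, let $m_x$ be its mean and $\sigma_x=\sqrt{1-m_x^2}$. Put

$$V(x)=m_x\oplus\sigma_x^{1-d}\,\Phi_d\big((x-m_x)^{\otimes d}\big),$$

with the second summand replaced by zero if $\sigma_x<\eta$. Let $U(x)=V(x)/\|V(x)\|$, or a fixed unit vector if $V(x)=0$. This vector is $G$-invariant.

Let $r$ be the correlation coefficient of $x$ and $y$, taken to be zero if either is constant. Let $\eta\to0$ slowly enough as $R\to\infty$. By Lemma 3.1, uniformly in $x$ and $y$,

$$\langle U(x),U(y)\rangle-\kappa\to0\ \text{ in probability},\qquad\text{where }\ \kappa=m_xm_y+\sigma_x\sigma_yr^d.$$

Since $|m_xm_y|+\sigma_x\sigma_y\le1$, we can define a random variable $u\in[-1,1]$ as follows. It equals $\mathrm{sign}(m_xm_y)$ with probability $|m_xm_y|$, equals $r$ with probability $\sigma_x\sigma_y$, and is zero otherwise. Then

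$$\mathbb E\,u=1-2e,\qquad\mathbb E\,u^d=\kappa.\tag{5.2}$$

*Lower bound in Theorem 1.4.* By (5.1), $1-u^d\ge(1-u)/(2c_t)$ on $[-1,1]$. So $\kappa\le1-e/c_t$. If the input value is at least $c>c_t$, the average of $\kappa$ over the edges is at most $-\beta$, where $\beta=c/c_t-1>0$.

Choose a standard Gaussian vector $\zeta$. Let the operation output a random sign whose mean $f(x)$ is $\langle\zeta,U(x)\rangle/L$, truncated to $[-1,1]$. Gaussian tail bounds give

$$\mathbb E_\zeta f(x)f(y)=\langle U(x),U(y)\rangle/L^2+O(e^{-L^2/4}).$$

For a large constant $L$ and all large $R$, the expected cut is at least $1/2+\beta/(4L^2)$. ∎

*Lower bounds in Theorem 1.3.* Take $d=3$ and $p(x)=\mathrm{sign}\langle\zeta,U(x)\rangle$. An edge is cut with probability $\arccos(\kappa)/\pi+o(1)$. For $a\le-1/2$ and $u\le1$,

$$u^3-a^3-3a^2(u-a)=(u-a)^2(u+2a)\le0.$$

We combine this with (5.2) in two ways.

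- If $e\ge3/4$, take $a=1-2e$. Then $\kappa\le(1-2e)^3$, so $\arccos(\kappa)/\pi\ge\psi(e)$.
- If $e\le3/4$, take $a=-1/2$. Then $\kappa\le1-3e/2$. The function $\arccos(1-3e/2)/e$ decreases on $(0,3/4]$, so $\arccos(\kappa)/\pi\ge\frac43\psi(\frac34)\,e\ge\alpha^*e$.

As $c^*>3/4$, in both cases the edge is cut with probability at least $\psi^*(e)-o(1)$. The function $\psi$ is convex on $[1/2,1]$ and the line $\alpha^*c$ is tangent to it at $c^*$. So $\psi^*$ is convex and increasing. Jensen's inequality gives $s_1\ge s_2\ge\psi^*$. ∎

### 5.2 Functions on the Slice

Let $\Omega$ be the set of columns with exactly $\lfloor R/2\rfloor$ entries equal to $1$, with the uniform measure. We recall its harmonic analysis; see [FM19].

The space $L^2(\Omega)$ is an orthogonal sum $\bigoplus_{j\le R/2}V_j$ of inequivalent, absolutely irreducible representations of $S_R$. We write $f=\sum_jf_j$ accordingly. The sum $V_0\oplus\dots\oplus V_t$ consists of the polynomials of degree at most $t$.

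Each element of $V_j$ is represented by a unique homogeneous multilinear polynomial $h$ of degree $j$ that is *harmonic*, meaning $\sum_i\partial_ih=0$. An example is $\chi_j=\prod_{i\le j}(x_{2i-1}-x_{2i})$.

Let $N_\eta$ be the Markov operator that transposes each pair of coordinates at rate $1/R$ for time $\eta$. It acts on $V_j$ by the scalar $e^{-\eta j(R+1-j)/R}\le e^{-\eta j/2}$.

**Claim 5.1.** *If $f$ is invariant under a $t$-transitive group and $R\ge 2t$, then $f_1=\dots=f_t=0$.*

*Proof.* For $|S|\le t$, the mean of $f$ conditioned on $x_i=1$ for all $i\in S$ depends only on $|S|$. Averaging over the sets of that size shows that it equals $\mathbb Ef$. So $f-\mathbb Ef$ is orthogonal to every polynomial of degree at most $t$. ∎

**Lemma 5.2.** *Let $\mu$ be a distribution on $\{\pm1\}^\ell$ with unbiased coordinates and pairwise correlations $\rho_{ab}$. Let $\eta>0$ and $r_{ab}=e^{-2\eta}\rho_{ab}$. There are random columns $x^1,\dots,x^\ell\in\Omega$ such that, for $a\ne b$ and uniformly over $f:\Omega\to[-1,1]$,*

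$$\mathbb E\langle x^a,x^b\rangle=r_{ab}+o(1),\qquad\mathbb Ef(x^a)f(x^b)=\sum_jr_{ab}^{\,j}\|f_j\|^2+o(1).$$

*Proof.* Take $\ell$ columns in $\Omega$ whose rows have empirical distribution $\mu+O(1/R)$, and permute the rows uniformly at random. By Schur's lemma, at this stage

$$\mathbb Ef(x^a)f(x^b)=\sum_j\lambda_j\|f_j\|^2,\qquad|\lambda_j|\le1.$$

Any fixed number of rows are asymptotically independent samples of $\mu$. Taking $f=\chi_j$ therefore shows that $\lambda_j\to\rho_{ab}^j$ for each fixed $j$.

Now apply $N_\eta$ independently to each column. The new coefficients converge to $r_{ab}^j$ and are bounded by $e^{-\eta j}$, so the convergence is uniform in $j$. This proves the second formula. The first follows by taking $f$ to be a coordinate function. ∎

We turn these columns into a *test instance*. Each outcome gets one constraint on fresh variables, weighted by its probability, and the rows are the $R$ assignments. For an operation $p$, possibly randomized, let $f(x)=\mathbb E\,p(x)$.

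For Max-Cut and any $0<\rho<1$, Lemma 5.2 gives a test with

$$\text{input value }\ \frac{1+\rho}2+o(1),\qquad\text{output value }\ \frac12-\frac12\sum_j(-\rho)^j\|f_j\|^2+o(1).\tag{5.3}$$

### 5.3 Upper Bounds

*The bound $\alpha_1\le3/4$.* Take $\rho=1/2$ in (5.3). Since $f_1=0$, the output value is at most $9/16+o(1)$. So $s_1(c)\le9/16$ for every $c<3/4$. ∎

*Upper bound in Theorem 1.4.* Let $t\le3$ and let $\rho$ attain the maximum in (5.1). Give weight $\lambda$ to the test (5.3). Give weight $1-\lambda$ to edges whose two endpoints have the same uniformly random column in $\Omega$.

The input value is $\lambda(1+\rho)/2+o(1)$. By Claim 5.1, the output value is at most

$$\frac12+\frac12\big(\lambda\rho^d-(1-\lambda)\big)\|f\|^2+o(1).$$

For $\lambda>1/(1+\rho^d)$ the input value eventually exceeds $c_t$. Letting $\lambda$ decrease to this number gives $\tilde s_t(c_t)\le1/2$.

For $t\ge4$ and $R>24$, every $t$-transitive group contains the alternating group, by the classification of finite simple groups [Cam99]. Then $f$ is constant on $\Omega$, and (5.3) with $\rho\to1$ finishes the proof. ∎

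*Not-All-Equal.* This predicate equals $(3-z_1z_2-z_1z_3-z_2z_3)/4$. Apply Lemma 5.2 to the uniform distribution on its satisfying assignments, for which $\rho_{ab}=-1/3$. The input value tends to $1$ as $R\to\infty$ and $\eta\to0$. Since $f_1=0$, the output value is at most $(3+3/27)/4+o(1)=7/9+o(1)$.

On the other hand, the predicate equals half the number of pairs that are cut. Random halfspaces therefore give $s_\Lambda(c)\ge0.878c$. This completes Theorem 1.5. ∎

The exact bound for doubly transitive operations uses the following inequality, proved in Section 7.3.

**Lemma 5.3** (Stability). *Fix $D$ and $\rho,\delta\in(0,1)$. Let $h_n$ be polynomials of degree at most $D$ in a standard Gaussian vector $\zeta$, whose dimension may depend on $n$. Suppose that*

$$\|h_n\|_2\le2,\qquad\|\mathrm{dist}(h_n,[-1,1])\|_2\le\delta+o(1),\qquad\sup_{|v|=1}\|\partial_vh_n\|_2\to0.$$

*If $\zeta'$ is $(-\rho)$-correlated with $\zeta$, then*

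$$\liminf_n\mathbb E\,h_n(\zeta)h_n(\zeta')\ge-\frac2\pi\arcsin(\rho^3)-O(\delta),$$

*where the implied constant is absolute.*

*Proof that $s_2\le\psi^*$.* Let $f:\Omega\to[-1,1]$ be invariant under a doubly transitive group $G$. Fix $\rho,\delta\in(0,1)$, and choose $D$ with $e^{-\delta D/2}\le\delta$. Let $h=\sum_{j\le D}h_j$ be the harmonic polynomial representing the part of $N_\delta f$ of degree at most $D$.

By uniqueness, the polynomial $h$ is $G$-invariant. On the slice, $\|\mathrm{dist}(h,[-1,1])\|_2\le\delta$. Replacing $f$ by $h$ changes $\sum_j(-\rho)^j\|f_j\|^2$ by $O_\rho(\delta)$.

*From the slice to the cube.* Take $x$ uniform in the cube. Obtain $\hat x\in\Omega$ by flipping a uniformly random smallest possible set of coordinates. The quadratic form $\mathbb E(h_j(x)-h_j(\hat x))^2$ on $V_j$ is $S_R$-invariant, so it is a multiple of the squared norm. Testing on $\chi_j$ shows that the multiple is $o(1)$.

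Thus the norms $\|h_j\|$ and the quantity $\|\mathrm{dist}(h,[-1,1])\|_2$ change by $o(1)$ when we pass to the cube.

*From the cube to Gaussian space.* Multilinear polynomials have the same $L^2$ norms in both spaces. By transitivity, all influences of $h$ are $O(D/R)$. Fact 6.2 then transfers the bound on $\mathrm{dist}(h,[-1,1])$.

*Directional derivatives.* Consider the matrix $M_{ii'}=\mathbb E\,\partial_ih\,\partial_{i'}h$. Its trace is $O(D)$, and $M\mathbf 1=0$ because $h$ is harmonic. By double transitivity, $M$ is constant on the diagonal and constant off it. So $M$ is a multiple of the projection onto $\mathbf 1^\perp$, and $\|M\|_{\rm op}=O(D/R)$.

Lemma 5.3 therefore applies to any sequence of such $h$ with $R\to\infty$. We have $\mathbb E\,h(\zeta)h(\zeta')=\sum_j(-\rho)^j\|h_j\|^2$. Letting $\delta\to0$, the output value in (5.3) is at most

$$\frac12+\frac1\pi\arcsin(\rho^3)+o(1).$$

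By continuity of $\psi$, this gives $s_2(c)\le\psi(c)$ on $[1/2,1]$.

Finally, a deterministic operation never cuts an edge whose endpoints have equal columns. Adding such an edge with weight $1-\lambda$ shows that $s_2(\lambda c^*)\le\lambda s_2(c^*)$ for $0\le\lambda\le1$. Hence $s_2\le\psi^*$, which completes Theorem 1.3. ∎

## 6 Analytic Background

We collect the tools used in the remaining proofs. By hypercontractivity, for polynomials of bounded degree on the cube or in Gaussian space, every $L^n$ norm is bounded by a constant times the $L^2$ norm.

**Fact 6.1.** *Let $\xi_1,\dots,\xi_R$ be independent, each a bounded-length tuple of bounded mean-zero variables. Let $Z$ be a polynomial of bounded degree whose monomials use at most one variable from each $\xi_i$. For each fixed $n\ge2$, $\|Z\|_n^2$ is at most a constant times the sum of the squared coefficients of $Z$.*

*Proof.* Group the nonconstant monomials by their largest index $i$. The groups $\Delta_i$ are martingale differences, so Burkholder's inequality gives $\|\sum_i\Delta_i\|_n^2\le C_n\sum_i\|\Delta_i\|_n^2$. Factor out the variable from $\xi_i$ and induct on the degree. ∎

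**Fact 6.2** (Invariance [MOO10]). *Consider multilinear polynomials with bounded degree, bounded $L^2$ norm, and largest influence tending to zero. The Lévy distance between their laws on the cube and in Gaussian space tends to zero. By hypercontractivity, the difference between the two values of $\|\mathrm{dist}(h,[-1,1])\|_2$ also tends to zero.*

**Fact 6.3** (Borell [Bor85]). *If $F:\mathbb R^m\to[-1,1]$ has Gaussian mean zero and $Z,Z'$ are $r$-correlated with $0\le r\le1$, then $\mathbb EF(Z)F(Z')\le\frac2\pi\arcsin r$.*

An element of the $d$-th Wiener chaos corresponds to a symmetric $d$-tensor. Its *flattenings* are the matrices obtained by splitting the indices into groups of sizes $j$ and $d-j$, for $0<j<d$.

**Fact 6.4** (Nualart–Peccati [NP05], Peccati–Tudor [PT05]). *Consider finitely many sequences, each lying in a fixed Wiener chaos, whose covariance matrix converges. If all their flattenings tend to zero in operator norm, then they converge jointly, with all moments, to a Gaussian vector.*

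The cited papers state the hypothesis in terms of contractions. The Hilbert–Schmidt norm of a contraction is at most the operator norm of a flattening times the norm of the tensor, so the form above follows.

## 7 Proofs of the Technical Lemmas

### 7.1 Folding

*Proof of Lemma 3.1.* The group $G$ acts freely on $d$-tuples of distinct points. So the inner product in question equals

$$R^{-d}\sum_{\mathbf i}\sum_{g\in G}\prod_lu_l(i_l)\,v_l(gi_l).$$

The terms with $g=1$ give $\prod_l\langle u_l,v_l\rangle+O(1/R)$. Let $Z$ be the sum of the remaining terms.

Choosing a random conjugate is the same as fixing $G=G_t$ and permuting the rows of $(x,y)$ at random. We first consider rows drawn *independently* from their empirical distribution, and show that

$$\|Z\|_n=O(R^{-1/2})\quad\text{for every fixed }n.\tag{7.1}$$

The independent rows reproduce the given empirical distribution exactly with probability at least $(R+1)^{-q^2}$. Conditioned on that event, they form a random permutation of the given rows. So (7.1) with $n>2q^2$, together with Markov's inequality, proves the lemma.

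For a term $(\mathbf i,g)$, let $S$ be the set of entries of $\mathbf i$ and let $j=|S\cap gS|$. A row in $S\setminus gS$ contributes one mean-zero factor $u_l$. A row in $gS\setminus S$ contributes one mean-zero factor $v_l$. A row in $S\cap gS$ contributes a product $u_lv_{l'}$, which we write as its mean plus a mean-zero variable.

This expresses $Z$ in the form of Fact 6.1. Each term contributes $O(1)$ monomials, with coefficients $O(R^{-d})$. It suffices to show that only $O(R^{2d-1})$ pairs of terms share a monomial.

Two such terms have the same sets $S\setminus gS$ and $gS\setminus S$, and hence the same $j$. Given the first, the second is determined by its set $S\cap gS$, up to $O(1)$ orderings. So if $N_j$ is the number of terms with $|S\cap gS|=j$, the number of pairs is $O(\sum_jN_jR^j)$.

*The case $j<d$.* Given $\mathbf i$, the element $g$ maps $j$ points of $S$ into $S$. Sharp $t$-transitivity leaves $O(R^{\max(t-j,0)})$ choices of $g$. Hence

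$$N_jR^j=O(R^{d+\max(t,j)})=O(R^{2d-1}).$$

*The case $j=d$.* Now $g\ne1$ permutes $S$, so $g^{d!}=1$. There are $O(R^{t-1})$ such elements. Indeed, in $G_2$ the multiplier has boundedly many possible values. In $G_3$ the same is true of $\mathrm{tr}^2/\det$, and each value confines $g$ to a quadric surface.

Each such $g$ fixes at most two points, so it preserves $O(R^{\lfloor d/2\rfloor})$ sets of size $d$. Since $d\ge2t-1$,

$$N_d=O(R^{t-1+\lfloor d/2\rfloor})=O(R^{d-1}).$$

This proves (7.1). ∎

### 7.2 Correlation Decay

*Proof of Lemma 4.1.* Let $\nu_r$ be the law of $P_r$ on independent samples from $\nu$. For $j<r$, define an operator from mean-zero functions under $\nu_r$ to mean-zero functions under $\nu_j$ by

$$B_{j,r}f=k^{(r-j)/2}\,\mathbb E[f(P_{r-j}(Y))\mid Y_1],$$

where the $Y_i\sim\nu_j$ are independent. By transitivity, any other coordinate in place of $Y_1$ gives the same operator. So $\|B_{j,r}f\|^2$ is the degree-one weight of $f\circ P_{r-j}$.

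*Step 1: $\|B_{j,r}\|\to0$ as $r\to\infty$.* We may take $j=0$. As the space is finite dimensional, it suffices to show that $\phi_r=B_{0,r}^*\phi$ tends to zero in norm for each mean-zero $\phi$. Explicitly,

$$\phi_r(P_r)=\mathbb E\Big[k^{-r/2}\sum_i\phi(Y_i)\ \Big|\ P_r\Big].$$

In the tree of height $r+m$, let $Z_{r,m}$ be $k^{-m/2}$ times the sum of $\phi_r$ over the values at height $r$. The tower property gives $\phi_{r+m}(P_{r+m})=\mathbb E[Z_{r,m}\mid P_{r+m}]$. Therefore

$$\|\phi_r\|^2-\|\phi_{r+m}\|^2=\|Z_{r,m}-\phi_{r+m}(P_{r+m})\|^2.\tag{7.2}$$

In particular, $\|\phi_r\|$ decreases to a limit $\beta$.

Suppose $\beta>0$, and fix $r$. As $m\to\infty$, the variable $Z_{r,m}$ converges in law to a Gaussian of variance at least $\beta^2$. That Gaussian gives mass at most $0.4$ to any union of $q$ intervals of radius $\beta/2q$, and the convergence is uniform over intervals. The variable $\phi_{r+m}(P_{r+m})$ takes at most $q$ values. So for large $m$ the right side of (7.2) is at least $\beta^2/8q^2$.

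Thus $\|\phi_r\|^2-\beta^2\ge\beta^2/8q^2$ for every $r$, contradicting the definition of $\beta$.

*Step 2: degrees up to $D$.* Fix $\delta\in(0,1)$. Choose heights $0=r_0<\dots<r_D$ with $\|B_{r_{j-1},r_j}\|\le\delta$ for each $j$. Let $r\ge r_D$ and $F=F_{r,a}$.

For a set $S$ of leaves with $1\le|S|\le D$, the number of its ancestors at height $r_j$ is nonincreasing in $j$ and lies between $1$ and $D$. So for some $j$, the set $S$ has equally many ancestors at heights $r_{j-1}$ and $r_j$.

Fix this $j$. View $F$ as a function of the values at height $r_j$, with Efron–Stein components $F_J$. Consider the sets $S$ whose ancestors at height $r_j$ form $J\neq\emptyset$, with exactly one ancestor at height $r_{j-1}$ below each node of $J$. Their total weight is

$$\big\|B_{r_{j-1},r_j}^{\otimes J}F_J\big\|^2\le\delta^2\|F_J\|^2.$$

Summing over $J$ and $j$ bounds the weight on degrees $1,\dots,D$ by $D\delta^2$. ∎

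### 7.3 Stability

*Proof of Lemma 5.3.* Pass to a subsequence attaining the lower limit, and fix a nonprincipal ultrafilter on it. Let $H_d$ be the Hilbert space of $L^2$-bounded sequences in the $d$-th chaos, with inner products defined by ultralimits and null sequences identified with zero. By hypercontractivity, multiplication is a continuous bilinear map $H_{\le j}\times H_{\le j'}\to H_{\le j+j'}$.

*Step 1: decomposition.* Call $a\in H_d$, for $d\ge1$, *primitive* if it is orthogonal to every product $uv$ with $u\in H_j$, $v\in H_{d-j}$ and $0<j<d$.

The orthogonal complement of the primitive elements in $H_d$ is the closed span of the degree-$d$ components of these products. Such a component differs from $uv$ by an element of $H_{\le d-1}$. By induction on $d$, polynomials in primitive elements are dense in $H_{\le d}$.

So there are orthonormal primitive elements $a_1,\dots,a_m$, of degrees $d_1,\dots,d_m$, and a fixed polynomial $Q$ such that

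$$\|h-Q(a_1,\dots,a_m)\|_2\le\delta.$$

Up to normalization, $\langle a,uv\rangle$ is a flattening of $a$ evaluated on the tensors of $u$ and $v$. Choosing $u$ and $v$ to be top singular vectors shows that the flattenings of a primitive element have operator norm tending to zero along the ultrafilter.

Only finitely many quantities are now involved: these operator norms, the Gram matrix of the $a_i$, and the approximation error. We pass to a subsequence along which all of them converge to their ultralimits.

*Step 2: removing degree one.* The $a_i$ of degree one are linear forms. Let $\zeta^*$ be obtained from $\zeta$ by resampling its component in the span of their directions, which has dimension at most $m$.

The derivatives of $h$ tend to zero uniformly over unit directions, by hypothesis. The same holds for each $a_i$ with $d_i\ge2$, by the bound on its flattenings. The Gaussian Poincaré inequality shows that replacing $\zeta$ by $\zeta^*$ changes these polynomials by $o(1)$ in $L^2$, and hence in every $L^n$.

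So $h(\zeta)$ is within $\delta+o(1)$ of $Q$ evaluated at $a_i(\zeta)$ for $d_i\ge2$ and at $a_i(\zeta^*)$ for $d_i=1$. The latter variables are independent of $\zeta$. Averaging them out of $Q$ does not increase the error. We may therefore assume that $d_i\ge2$ for all $i$.

*Step 3: Borell's inequality.* By Fact 6.4, the pairs $(a_i(\zeta),a_i(\zeta'))$ converge jointly, with all moments, to independent pairs $(Z_i,Z_i')$ of standard Gaussians with correlations $(-\rho)^{d_i}$.

Let $F$ be $Q$ truncated to $[-1,1]$. Then $\|F(Z)-Q(Z)\|_2\le2\delta$, and so

$$\lim\mathbb E\,h(\zeta)h(\zeta')\ge\mathbb EF(Z)F(Z')-O(\delta).$$

Call $Z_i$ *odd* if $d_i$ is odd; in that case $d_i\ge3$. For a Hermite multi-index $\beta$, let $n(\beta)$ be its total degree in the odd variables. The terms with $n(\beta)$ even are nonnegative in the following expansion:

$$\mathbb EF(Z)F(Z')=\sum_\beta\hat F(\beta)^2\prod_i(-\rho)^{d_i\beta_i}\ \ge\ -\sum_{n(\beta)\text{ odd}}\hat F(\beta)^2\rho^{3n(\beta)}.$$

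Let $F^{\rm odd}$ be the part of $F$ that changes sign when all odd variables are negated. The last sum is the noise stability of $F^{\rm odd}$ at correlation $\rho^3$ in the odd variables, averaged over fixed values of the other variables. For each such fixing, $F^{\rm odd}$ takes values in $[-1,1]$ and has mean zero. Fact 6.3 bounds the sum by $\frac2\pi\arcsin(\rho^3)$. ∎

## References

[BBK+24] L. Barto, S. Butti, A. Kazda, C. Viola, S. Živný. Algebraic approach to approximation. LICS 2024. arXiv:2401.15186.

[BCG+26] J. Brakensiek, L. Ciardo, V. Guruswami, A. Potechin, S. Živný. New algorithms and hardness results for robust satisfiability of (promise) CSPs. arXiv:2602.10368.

[BGS23] J. Brakensiek, V. Guruswami, S. Sandeep. SDPs and robust satisfiability of promise CSP. STOC 2023.

[BGWZ20] J. Brakensiek, V. Guruswami, M. Wrochna, S. Živný. The power of the combined basic linear programming and affine relaxation for promise constraint satisfaction problems. SIAM J. Comput., 2020.

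[BK12] L. Barto, M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. Log. Methods Comput. Sci., 2012.

[BK16] L. Barto, M. Kozik. Robustly solvable constraint satisfaction problems. SIAM J. Comput., 2016.

[Bor85] C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. Z. Wahrsch. Verw. Gebiete, 1985.

[BR15] J. Brown-Cohen, P. Raghavendra. Combinatorial optimization algorithms via polymorphisms. arXiv:1501.01598.

[BR16] J. Brown-Cohen, P. Raghavendra. Correlation decay and tractability of CSPs. ICALP 2016.

[Bra22] Z. Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.

[Bul17] A. Bulatov. A dichotomy theorem for nonuniform CSPs. FOCS 2017.

[Cam99] P. Cameron. *Permutation Groups*. Cambridge University Press, 1999.

[CW04] M. Charikar, A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. FOCS 2004.

[DKM18] V. Dalmau, A. Krokhin, R. Manokaran. Towards a characterization of constant-factor approximable finite-valued CSPs. J. Comput. Syst. Sci., 2018.

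[DS14] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.

[FKMW18] Y. Filmus, G. Kindler, E. Mossel, K. Wimmer. Invariance principle on the slice. ACM Trans. Comput. Theory, 2018.

[FM19] Y. Filmus, E. Mossel. Harmonicity and invariance on slices of the Boolean cube. Probab. Theory Related Fields, 2019.

[GW95] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM, 1995.

[Hei15] S. Heilman. Low correlation noise stability of symmetric sets. arXiv:1511.00382.

[KTZ15] V. Kolmogorov, J. Thapper, S. Živný. The power of linear programming for general-valued CSPs. SIAM J. Comput., 2015.

[LZ07] B. Larose, L. Zádori. Bounded width problems and algebras. Algebra Universalis, 2007.

[MOO10] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. Ann. of Math., 2010.

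[NP05] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. Ann. Probab., 2005.

[PT05] G. Peccati, C. Tudor. Gaussian limits for vector-valued multiple stochastic integrals. Séminaire de Probabilités XXXVIII, 2005.

[Rag08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[RS09] P. Raghavendra, D. Steurer. How to round any CSP. FOCS 2009.

[TZ18] J. Thapper, S. Živný. The limits of SDP relaxations for general-valued CSPs. ACM Trans. Comput. Theory, 2018.

[Zhu20] D. Zhuk. A proof of the CSP dichotomy conjecture. J. ACM, 2020.
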